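# FREE STEERING FOR INFINITE SYSTEMS OF LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite positive definite system can be solved by relaxing its equations in any order, provided each is taken infinitely often. We determine the bounded, boundedly invertible, positive operators on a real separable Hilbert space for which this remains true in every orthonormal basis. They are exactly the operators $cI-E$ where $E$ is compact and its singular values satisfy $\sum\sigma_k/k<\infty$.

The same series decides whether bounds on the singular values of $I-A$, together with a positive lower bound for $A$, give finite systems a convergence rate independent of their order. The rate is measured per pass through all the equations, with arbitrary repetitions. In particular, for a positive definite matrix of order $n$, any such pass of exact relaxations multiplies the energy norm of the error by at most $25(1+\log n)\|I-A\|$.

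## TABLE OF CONTENTS

1. Introduction
2. Notation and Definitions
3. Main Theorem
4. Divergent Orderings
5. Convergence Rate
6. Remarks
7. Examples

Bibliography

## 1. Introduction

Let $A$ be a real symmetric positive definite matrix. A relaxation method solves

$$Au=b \tag{1.1}$$

by repeatedly choosing an equation, or a group of equations, and adjusting the corresponding unknowns. Schechter [16, Theorem 4] showed that the choice is essentially free: it is enough that every equation be chosen infinitely often. Following Ostrowski [12], this is called free steering. The proof in [16] uses compactness and, unlike the treatment of residually ordered processes in the same paper, gives no error estimate. We ask for which infinite systems the theorem survives, and what makes it uniform over finite ones.

Exact relaxations are orthogonal projections in the energy norm. Arbitrary products of finitely many projections converge weakly (Amemiya and Ando [1]). They converge strongly under a regularity assumption (Bauschke [2], Güntürk and Thao [6]), but not in general (Kopecká and Müller [9], Kopecká and Paszkiewicz [10], Kopecká [8]). Strong convergence has also been obtained by restricting the ordering (Sakai [15], Eskandari and Moslehian [4]). Here there are infinitely many projections, the system is well conditioned, and the ordering is unrestricted.

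For matrices with unit diagonal, Ostrowski's theory [12] covers all orderings when the matrix of absolute values of $I-A$ has spectral radius less than one. For a sweep without repetitions there is the determinant bound of Meany [11], and there are the logarithmic bounds of Oswald [13] and of Oswald and Zhou [14]. The latter rest on estimates for the triangular part of $A$. When equations are repeated, that triangular matrix no longer describes the process.

We show that a bounded positive operator with bounded inverse permits free steering in every orthonormal basis if and only if it differs from a multiple of the identity by a member of the Macaev ideal. This ideal is known to govern triangular truncation and factorization (Gohberg and Krein [5]; see also Davidson and Huang [3]), so one would expect it to control a single sweep. The main point is that it also controls orderings with any number of repetitions. Sufficiency follows from an explicit estimate, which holds for the approximate group relaxations of [16]. Necessity is shown with exact scalar relaxations. None of the results just cited is needed in the proofs.

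## 2. Notation and Definitions

Let $Z$ be either $\{1,\dots,n\}$ or the set of all positive integers. Vectors lie in the real space $\ell^2(Z)$, with norm $|x|$. The operator $A$ is symmetric and satisfies

$$\lambda|x|^2\le V(x)\equiv x^TAx\le\Lambda|x|^2,\qquad 0<\lambda\le1\le\Lambda . \tag{2.1}$$

We put $\kappa=\Lambda/\lambda$ and $\|x\|_A=V(x)^{1/2}$. For $g\subset Z$, the subvector $x_g$ and the principal submatrix $A_{gg}$ have their usual meanings. An operator on a separable Hilbert space is brought to this form by choosing an orthonormal basis.

An *ordering* is a sequence $g(0),g(1),\dots$ of non-empty subsets of $Z$. It is *admissible* if every index belongs to infinitely many of them. Write $e^{(p)}=u^{(p)}-A^{-1}b$ for the error and $r^{(p)}=Ae^{(p)}$ for the residual. Step $p$ of a *relaxation process* changes only the components in $g=g(p)$, by the rule

$$e_g^{(p+1)}=e_g^{(p)}-A_{gg}^{-1}r_g^{(p)}-w_p . \tag{2.2}$$

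As in [16], the vectors $w_p$ are subject only to

$$w_p^TA_{gg}w_p\le\delta\rho_p^2,\qquad \rho_p^2=(r_g^{(p)})^TA_{gg}^{-1}r_g^{(p)}, \tag{2.3}$$

where $\delta<1$ is fixed. This includes relaxation factors $\omega_p$ with $(\omega_p-1)^2\le\delta$. A step is *exact* if $w_p=0$, and *scalar* if $g$ has one element. Exact steps are linear and do not increase $\|\cdot\|_A$.

Direct computation gives

$$V(e^{(p)})-V(e^{(p+1)})=\rho_p^2-w_p^TA_{gg}w_p,\qquad r_g^{(p+1)}=-A_{gg}w_p,$$

and $\|e^{(p+1)}-e^{(p)}\|_A\le2\rho_p$. With $d_p=2\sqrt\kappa\,\rho_p$ we therefore have

$$|r_g^{(p)}|\le d_p,\qquad |r_g^{(p+1)}|\le d_p,\qquad |e^{(p+1)}-e^{(p)}|\le d_p . \tag{2.4}$$

For an interval of times $J=[s,t]$ set

$$F(J)=\bigcup_{s\le p<t}g(p),\qquad d(J)^2=\sum_{s\le p<t}d_p^2 .$$

Then

$$d(J)^2\le\frac{4\kappa}{1-\delta}\,\bigl(V(e^{(s)})-V(e^{(t)})\bigr). \tag{2.5}$$

We call $J$ a *round* if $F(J)=Z$. No bound is placed on its length.

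For a compact symmetric operator $X$, let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be its singular values, continued by zeros if the rank is finite. The operator norm is $\|X\|$, the Hilbert–Schmidt norm is $\|X\|_2$, and

$$\|X\|_\omega=\sum_{k\ge1}\frac{\sigma_k(X)}{k}.$$

The operators for which this sum is finite form the (symmetric part of the) *Macaev ideal*.

## 3. Main Theorem

**Theorem 1.** *Let $A$ be a symmetric operator satisfying (2.1) on a real separable Hilbert space of infinite dimension. The following statements are equivalent.*

1. *For some number $c$, the operator $A-cI$ is compact and $\|A-cI\|_\omega<\infty$.*
2. *In every orthonormal basis, every process (2.2), (2.3) with an admissible ordering has $|e^{(p)}|\to0$.*
3. *In every orthonormal basis, every exact scalar process with an admissible ordering has $|e^{(p)}|\to0$.*

*If statement 1 fails and $0<\theta<1$, there are an orthonormal basis, an admissible scalar ordering and an error $e^{(0)}\ne0$ such that exact relaxation gives $\|e^{(p)}\|_A\ge(1-\theta)\|e^{(0)}\|_A$ for all $p$.*

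Statement 2 contains statement 3. The last assertion, proved in Section 4, shows that 3 implies 1. That 1 implies 2 will follow from the next estimate, in which $Z$ may be finite or infinite.

**Theorem 2.** *Let $A$ satisfy (2.1), and let $I-A=E_1+E_2$, where $E_1,E_2$ are compact and symmetric and*

$$\eta=\|E_1\|_\omega\le\frac1{16\kappa},\qquad h=\|E_2\|_2^2<\infty . \tag{3.1}$$

*Put $\Theta=10\kappa(1+\sqrt h)$, $N=\lceil32\kappa^2h\rceil$ and $M=\Theta^{2N+2}$. Then for every process (2.2), (2.3) and all $s\le t$,*

$$|e^{(t)}-e^{(s)}|^2\le\frac{M}{1-\delta}\bigl(V(e^{(s)})-V(e^{(t)})\bigr). \tag{3.2}$$

*If $[s,t]$ is a round, then*

$$V(e^{(t)})\le\Bigl(1-\frac{1-\delta}{M}\Bigr)V(e^{(s)}). \tag{3.3}$$

Two lemmas are needed. The first uses the dyadic argument of Rademacher and Menshov, stopped at a depth set by the rank of the operator. A logarithm of the rank appears in the same way in the triangular truncation bound of [14].

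**Lemma 1.** *Let $x_0,\dots,x_m$ be vectors and $t_0\le\dots\le t_m$ numbers such that $|x_q-x_p|^2\le t_q-t_p$ for $p\le q$. Then for every compact symmetric $X$,*

$$\Omega(X)\equiv\Bigl(\sum_{i\in Z}\max_p\,\bigl|(X(x_p-x_0))_i\bigr|^2\Bigr)^{1/2}\le2\|X\|_\omega\,(t_m-t_0)^{1/2}.$$

Proof: The case $t_m=t_0$ is trivial, so we may scale to $t_0=0$, $t_m=1$. At level $j$, divide $[0,1]$ into $2^j$ equal half-open cells, closing the last one. Let $p_j$ be the least index $q$ for which $t_q$ lies in the same cell of level $j$ as $t_p$. Then $p_0=0$, and for any $L\ge0$,

$$x_p-x_0=\sum_{j=1}^L(x_{p_j}-x_{p_{j-1}})+(x_p-x_{p_L}).$$

The first index of a cell is also the first index of one of its halves. So, as $p$ varies, each cell of level $j-1$ yields at most one non-zero difference $x_{p_j}-x_{p_{j-1}}$, and its squared length is at most $2^{1-j}$. The squared lengths at level $j$ thus have sum at most one. Bounding a maximum by a sum gives

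$$\sum_i\max_p\bigl|(X(x_{p_j}-x_{p_{j-1}}))_i\bigr|^2\le\|X\|^2 .$$

The remainder $x_p-x_{p_L}$ has length at most $2^{-L/2}$. Applying the Schwarz inequality to each row of $X$, and then the triangle inequality, we obtain

$$\Omega(X)\le L\|X\|+2^{-L/2}\|X\|_2 .$$

If $U$ has norm one and rank $k$, the choice $L=\lceil\log_2k\rceil$ gives

$$\Omega(U)\le\lceil\log_2k\rceil+1\le2\Bigl(1+\frac12+\dots+\frac1k\Bigr). \tag{3.4}$$

By the spectral theorem, $X=\sum_k(\sigma_k-\sigma_{k+1})U_k$ in operator norm, where each $U_k$ that occurs has norm one and rank $k$. The function $\Omega$ is a seminorm, and it is continuous since $\Omega(X)\le\sqrt m\,\|X\|$. Applying (3.4) term by term and exchanging the order of summation proves the lemma.

For $F\subset Z$, let $h(F)$ be the sum of the squared lengths of the rows of $E_2$ with indices in $F$. This set function is additive, and $h(Z)=h$. Call an interval $J$ *$\Gamma$-regular* if

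$$|e^{(q)}-e^{(p)}|\le\Gamma\,d([p,q])\qquad\text{for all }[p,q]\subset J .$$

**Lemma 2.** *If $J=[s,t]$ is $\Gamma$-regular and $F\subset F(J)$, then*

$$|(e^{(t)}-e^{(s)})_F|\le\bigl[2+(4\eta+\sqrt{h(F)})\,\Gamma\bigr]d(J), \tag{3.5}$$

$$\max\bigl(|r_F^{(s)}|,\,|r_F^{(t)}|\bigr)\le\bigl[1+(4\eta+\sqrt{h(F)})\,\Gamma\bigr]d(J). \tag{3.6}$$

*If all steps are exact, the term $1$ may be omitted from the bound for $r_F^{(t)}$.*

Proof: Put $E=I-A$ and

$$o_i=\max_{p,q\in J}\bigl|(E(e^{(q)}-e^{(p)}))_i\bigr| .$$

Apply Lemma 1 to $E_1$ and the vectors $e^{(p)}$, $p\in J$, with $t_p=\Gamma^2d([s,p])^2$. Apply the Schwarz inequality to the rows of $E_2$. The result is

$$|o_F|\le(4\eta+\sqrt{h(F)})\,\Gamma\,d(J). \tag{3.7}$$

For $i\in F$, let $p_i$ be the first and $q_i-1$ the last of the steps $s,\dots,t-1$ whose group contains $i$. Then $e_i^{(s)}=e_i^{(p_i)}$ and $e_i^{(t)}=e_i^{(q_i)}$. Since $r=e-Ee$,

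$$
\begin{aligned}
e_i^{(t)}-e_i^{(s)}&=r_i^{(q_i)}-r_i^{(p_i)}+\bigl(E(e^{(q_i)}-e^{(p_i)})\bigr)_i,\\
r_i^{(s)}&=r_i^{(p_i)}+\bigl(E(e^{(p_i)}-e^{(s)})\bigr)_i,\\
r_i^{(t)}&=r_i^{(q_i)}-\bigl(E(e^{(t)}-e^{(q_i)})\bigr)_i .
\end{aligned}
$$

The last term in each line is at most $o_i$ in absolute value. By (2.4), both $\sum_i|r_i^{(p_i)}|^2$ and $\sum_i|r_i^{(q_i)}|^2$ are at most $d(J)^2$, and the second sum vanishes for exact steps. With (3.7), this proves the lemma.

Proof of Theorem 2: Fix a final time $P$ and consider only intervals in $[0,P]$. Put $\Delta=1/(32\kappa^2)$, and say that $J$ is of *class $j$* if $h(F(J))\le j\Delta$. A subinterval of an interval of class $j$ is again of class $j$, and every interval is of class $N$.

Let $\Gamma_j\ge0$ be the least number such that $|e^{(t)}-e^{(s)}|\le\Gamma_j\,d([s,t])$ for all $[s,t]$ of class $j$. By (2.4) and the Schwarz inequality, $\Gamma_j\le\sqrt P$. Every interval of class $j$ is $\Gamma_j$-regular. We shall bound $\Gamma_j$ independently of $P$.

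For class $0$, (3.5) with $F=F(J)$ gives $\Gamma_0\le2+4\eta\Gamma_0$. Hence

$$\Gamma_0\le 8/3 . \tag{3.8}$$

Now let $J=[s,t]$ be of class $j+1$ but not of class $j$. Let $J'$ be the shortest initial part of $J$ that is not of class $j$, and $J''$ the shortest final part that is not of class $j$. Removing a single end step from either gives an interval of class $j$. By (2.4), both are therefore $(\Gamma_j+1)$-regular. Put

$$F_0=F(J')\cap F(J''),\qquad F_1=F(J)\setminus F_0 .$$

Both $h(F(J'))$ and $h(F(J''))$ exceed $j\Delta$, while $h(F(J))\le(j+1)\Delta$. Thus $h(F_1)\le2\Delta$.

Let $x=e^{(t)}-e^{(s)}$. Using (3.6) at the left end of $J'$ and at the right end of $J''$, we get

$$|(Ax)_{F_0}|\le Q\,d(J),\qquad Q=2+2(4\eta+\sqrt h)(\Gamma_j+1).$$

Since $4\eta+\sqrt{2\Delta}\le1/(2\kappa)$, inequality (3.5) on $J$ gives

$$|x_{F_1}|\le\Bigl(2+\frac{\Gamma_{j+1}}{2\kappa}\Bigr)d(J).$$

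The vector $x$ vanishes outside $F_0\cup F_1$, so

$$\lambda|x|^2\le x^TAx\le|x|\,|(Ax)_{F_0}|+\Lambda|x|\,|x_{F_1}| .$$

It follows that $|x|\le\bigl[\kappa(Q+2)+\tfrac12\Gamma_{j+1}\bigr]d(J)$. By the minimality of $\Gamma_{j+1}$, either $\Gamma_{j+1}=\Gamma_j$ or

$$\Gamma_{j+1}\le2\kappa(Q+2)\le8\kappa+\kappa(1+4\sqrt h)(\Gamma_j+1).$$

In both cases $\Gamma_{j+1}+1\le\Theta(\Gamma_j+1)$. With (3.8) this yields

$$\Gamma_N+1\le4\Theta^N. \tag{3.9}$$

Since $64\kappa\le\Theta^2$, inequality (3.2) follows from (2.5) and (3.9).

If $J=[s,t]$ is a round, (3.6) and (3.9) give $|r^{(s)}|\le4(1+\sqrt h)\Theta^Nd(J)$. Hence

$$V(e^{(s)})\le\frac{|r^{(s)}|^2}{\lambda}\le\frac{64\kappa^2(1+\sqrt h)^2\,\Theta^{2N}}{1-\delta}\bigl(V(e^{(s)})-V(e^{(t)})\bigr).$$

The numerator of the fraction is at most $M$. This gives (3.3) and proves Theorem 2.

Proof that 1 implies 2 in Theorem 1: The number $c$ lies in the spectrum of $A$, so $c>0$. Dividing (1.1) by $c$ does not alter the process, and we take $c=1$.

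For $\tau>0$, form $E_1$ from $E=I-A$ by replacing each eigenvalue by the nearest point of $[-\tau,\tau]$, and put $E_2=E-E_1$. Then

$$\eta=\sum_k\frac{\min(\sigma_k(E),\tau)}{k},\qquad h=\sum_k\max(\sigma_k(E)-\tau,\,0)^2 . \tag{3.10}$$

The second sum has finitely many non-zero terms. The first tends to zero with $\tau$, by dominated convergence. So (3.1) holds for small $\tau$.

The numbers $V(e^{(p)})$ decrease to a limit, so (3.2) shows that $e^{(p)}$ converges in norm to some $e^{(\infty)}$. By (2.5), $d_p\to0$. Each index $i$ lies in infinitely many groups, and $|r_i^{(p)}|\le d_p$ at those steps. Thus $Ae^{(\infty)}=0$, and $e^{(\infty)}=0$.

## 4. Divergent Orderings

We first construct finite matrices for which repeated cyclic sweeps nearly reverse a vector. They are circulant variants of the Toeplitz examples of Oswald [13]. We then link them, so that the error passes from one block to the next with summable losses. Divergence is produced by this general device in [9] and [10] as well.

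A Hermitian matrix $G$ of order $n$ will be regarded as a real symmetric matrix of order $2n$, acting on real and imaginary parts. Each eigenvalue then occurs twice as often. The diagonal of $G$ is real, so an exact relaxation of one complex component equals two exact real scalar steps.

**Lemma 3.** *There are absolute constants $H_0$ and $C$ with the following property. Let $\chi=\pm1$, and let $\beta_0,\dots,\beta_{n-1}\in[0,1/4]$ satisfy $\beta_k\le1/n$ for $k>n/2$ and*

$$H\equiv\frac1{2\pi}\sum_{1\le k\le n/2}\frac{\beta_k}{k}\ge H_0 .$$

*Let $G$ be the Hermitian matrix with eigenvalue $1-\chi\beta_k$ on the vector $(\exp(2\pi ikl/n))_{l=0}^{n-1}$. Let $S$ be the exact cyclic sweep for $G$, and let $z=(1,\dots,1)^T$. Then $S$ has an eigenvalue of modulus at least $1-C/H^2$, and for some positive integer $\nu$,*

$$\|S^\nu z+z\|_G\le\frac CH\|z\|_G . \tag{4.1}$$

Proof: All implied constants below are absolute. We have $G_{lm}=\delta_{lm}-\chi c_{l-m}$, where

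$$c_j=\frac1n\sum_{k=0}^{n-1}\beta_k\exp(2\pi ikj/n).$$

The vector $y'=Sy$ is determined by

$$y'_l=\chi\sum_{m\le l}c_{l-m}y'_m+\chi\sum_{m>l}c_{l-m+n}y_m .$$

Hence $y_l=\exp(\zeta l/n)$ satisfies $Sy=\exp(\zeta)\,y$ provided that

$$\Phi(\zeta)\equiv\sum_{j=0}^{n-1}c_j\exp(-\zeta j/n)=\chi . \tag{4.2}$$

Let $|\zeta|\le1$. The term $k=0$ contributes $\beta_0+O(|\zeta|)$ to $\Phi$. Summing a geometric series, we see that the term $k\ge1$ contributes $(1-\exp(-\zeta))\beta_kD_k$, where

$$D_k=\frac1{n\bigl(1-\exp((2\pi ik-\zeta)/n)\bigr)} .$$

The function $(1-\exp w)^{-1}+w^{-1}$ is holomorphic for $|w|<2\pi$. For $1\le k\le n/2$ this gives

$$D_k=\frac{i}{2\pi k}+O(k^{-2})+O(n^{-1}).$$

For $k>n/2$, the same argument with $k-n$ in place of $k$ gives $D_k=O(1)$. Therefore $\sum_{k\ge1}\beta_kD_k=iH+O(1)$, and

$$\Phi(v/H)=\beta_0+iv+O(1/H),\qquad |v|\le2 .$$

The root $v_0$ of $\beta_0+iv=\chi$ has modulus between $3/4$ and $5/4$. For large $H$, Rouché's theorem on the circle $|v-v_0|=1/2$ gives a solution of (4.2) with

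$$\frac1{4H}\le|\zeta|\le\frac7{4H}.$$

An exact step lowers the energy by $G_{00}$ times the squared modulus of the change it makes. Summing over one sweep,

$$(1-|\exp\zeta|^2)\,\|y\|_G^2=G_{00}\,|1-\exp\zeta|^2\,|y|^2 .$$

The spectrum of $G$ lies in $[3/4,5/4]$, so $\operatorname{Re}\zeta=O(H^{-2})$. This proves the first assertion.

It also shows that $|\operatorname{Im}\zeta|\ge1/(8H)$ for large $H$. If $\nu$ is the integer nearest to $\pi/|\operatorname{Im}\zeta|$, then $\exp(\nu\zeta)=-1+O(1/H)$. Finally $\|y-z\|_G=O(1/H)\|z\|_G$, and $S$ does not increase $\|\cdot\|_G$. This gives (4.1) and proves the lemma.

We shall use the elementary fact that if $\mu_k$ is positive and non-increasing and $\sum\mu_k/k$ diverges, then $\sum\mu_{ak+a'}/k$ diverges for all integers $a\ge1$, $a'\ge0$.

**Lemma 4.** *Suppose statement 1 of Theorem 1 fails. Then there are $c>0$, $\chi=\pm1$, and a non-increasing sequence $\mu_k\in(0,1/4]$ with $\sum\mu_k/k=\infty$, having the following property. Whenever $0<\xi_k\le\mu_k$ for all $k$, there is an orthonormal sequence $\psi_k$ with*

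$$\psi_k^TA\psi_l=c(1-\chi\xi_k)\,\delta_{kl}.$$

Proof: The condition $\mu_k\le1/4$ may be ignored, since it can be met afterwards by multiplying the sequence by a small constant.

Suppose first that the essential spectrum of $A$ contains two points $c<c'$. On the unit sphere of any closed subspace of finite codimension, $V$ takes values arbitrarily near $c$ and $c'$, and hence every value between them. Take $\chi=-1$ and $\mu_k=(c'-c)/(2c)$. Choose $\psi_k$ inductively, with the required value of $V$ and orthogonal to $\psi_l$ and $A\psi_l$ for $l<k$.

Otherwise the essential spectrum is a single point $c$. Then $I-A/c$ is compact and $\|I-A/c\|_\omega=\infty$. For one sign $\chi$, its eigenvalues of that sign, written $\chi\nu_k$ with $\nu_1\ge\nu_2\ge\dots>0$, satisfy $\sum\nu_k/k=\infty$. Put $\mu_k=\nu_{2k}$. Since $\nu_l\to0$, we can choose distinct odd indices $l(k)$ with $\nu_{l(k)}<\xi_k$. The plane of the eigenvectors numbered $2k$ and $l(k)$ contains a unit vector $\psi_k$ with the required value of $V$. These planes are invariant and mutually orthogonal, and the lemma follows.

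Proof of the last assertion of Theorem 1: Take $c,\chi,\mu_k$ from Lemma 4.

*Choice of parameters.* Put $\alpha_m=\min(\mu_{4m}/2,\,1/m)$. Choose positive integers $j_m$ so large that, with $\varphi_m=\pi j_m/(2j_m+1)$,

$$\gamma_m\equiv\sqrt{(1-\chi\alpha_m)(1-\chi\alpha_{m+1})}\,\cos\varphi_m\le\alpha_{m+1}/4 .$$

Next choose $\varepsilon_m>0$ with

$$(j_m+1)(\varepsilon_m+\varepsilon_{m+1})\le\theta\,2^{-m-1}. \tag{4.3}$$

Construct matrices $G_m$ of orders $n_m$ successively from Lemma 3. With $q=2\sum_{l<m}(n_l-1)$, take

$$\beta_0=\alpha_m,\qquad
\beta_k=\begin{cases}\mu_{2q+4k},&1\le k\le n_m/2,\\ \min(\mu_{2q+4k},\,1/n_m),&n_m/2<k<n_m .\end{cases}$$

Then $H\to\infty$ as $n_m\to\infty$. Fix $n_m$ so that $H\ge H_0$ and $C/H\le\varepsilon_m$.

*The model operator.* Let $\mathcal X$ be the real Hilbert sum of the spaces $\mathbb C^{n_m}$, and let $z_m$ be the real constant unit vector of block $m$. Define

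$$G=\bigoplus_mG_m+\sum_m\gamma_m\,(z_mz_{m+1}^T+z_{m+1}z_m^T).$$

The closed span of the $z_m$ reduces $\chi(I-G)$. There this operator is tridiagonal, and it lies between $\frac12\operatorname{diag}(\alpha_m)$ and $\frac32\operatorname{diag}(\alpha_m)$. It is thus compact and injective on that span, and its $m$-th eigenvalue is positive and at most $3\alpha_m/2\le\mu_{4m}$.

The remaining eigenvectors of $\chi(I-G)$ lie in the separate blocks. Number all the eigenvalues as follows:

- the $m$-th eigenvalue of the tridiagonal part receives the index $4m$;
- the eigenvalue $\alpha_m$ on $iz_m$ receives the index $4m-2$;
- the two copies of $\beta_k$, $k\ge1$, in block $m$ receive the indices $2q+4k-3$ and $2q+4k-1$.

In this way $\chi(I-G)$ has an orthonormal eigenbasis with eigenvalues $0<\xi_k\le\mu_k$. By Lemma 4 there is an isometry $U$ of $\mathcal X$ into the given space with

$$U^TAU=cG. \tag{4.4}$$

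*Moving the error.* We work in the inner product $\langle x,y\rangle=x^TGy$. The unit vectors $v_m=z_m/\|z_m\|_G$ satisfy $\langle v_m,v_{m+1}\rangle=\cos\varphi_m$. Let $R_mx=x-2\langle x,v_m\rangle v_m$, and let $W_m$ be the product of the sweeps in block $m$ given by (4.1).

If $x$ is a finite combination of the $v_l$, the residual of $x-\langle x,v_m\rangle v_m$ vanishes on block $m$. That vector is therefore fixed by $W_m$, and (4.1) gives

$$\|W_mx-R_mx\|_G\le\varepsilon_m\|x\|_G .$$

In the plane of $v_m$ and $v_{m+1}$, the map $R_{m+1}R_m$ is rotation through $2\varphi_m$. Since $2(j_m+1)\varphi_m=j_m\pi+\varphi_m$, its power $j_m+1$ carries $v_m$ to $(-1)^{j_m}v_{m+1}$.

Put $T_m=(W_{m+1}W_m)^{j_m+1}$. All its factors are contractions, so the errors made by the factors at most add. By (4.3),

$$\|T_mv_m-(-1)^{j_m}v_{m+1}\|_G\le\theta\,2^{-m-1}. \tag{4.5}$$

*The basis and the ordering.* Apply $U$ to the standard real basis of $\mathcal X$, and complete the image to an orthonormal basis. By (4.4), $U$ carries each exact scalar step for $G$ to an exact scalar step for $A$. The vectors $y_m=Uv_m/\sqrt c$ satisfy $\|y_m\|_A=1$. They are bounded and mutually orthogonal, so they tend weakly to zero.

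Let $i_1,i_2,\dots$ list every index of the completed basis infinitely often. By weak convergence we can choose $m_1<m_2<\cdots$ so that relaxing the index $i_l$ changes $y_{m_l}$ by at most $\theta2^{-l-1}$ in the norm $\|\cdot\|_A$.

Start from $e^{(0)}=y_1$ and perform the steps of $T_1,T_2,\dots$, inserting a relaxation of $i_l$ just before $T_{m_l}$. This ordering is admissible. By (4.5) and the contraction property, the error after $T_m$ lies within

$$\sum_{k\ge1}\theta2^{-k-1}+\sum_{l\ge1}\theta2^{-l-1}=\theta$$

of $\pm y_{m+1}$. Since $\|e^{(p)}\|_A$ is non-increasing, it is at least $1-\theta$ for all $p$. This completes the proof of Theorem 1.

## 5. Convergence Rate

For finite matrices, the series of Theorem 1 decides whether the rate is uniform in the order.

**Corollary 1.** *Let $\mu_k$ be positive and non-increasing, and let $0<\lambda\le1$ and $0\le\delta<1$. Let $\mathcal A$ be the class of symmetric matrices, of all finite orders, with $A\ge\lambda I$ and $\sigma_k(I-A)\le\mu_k$ for all $k$. The following statements are equivalent.*

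1. *$\sum\mu_k/k<\infty$.*
2. *There is an $\alpha<1$ such that $V(e^{(t)})\le\alpha V(e^{(s)})$ for every $A\in\mathcal A$ and every round $[s,t]$ of every process (2.2), (2.3).*
3. *There is such an $\alpha$ for a single exact cyclic scalar sweep.*

Proof: Assume statement 1, and take $\Lambda=1+\mu_1$. Choose $\tau>0$ with $\sum\min(\mu_k,\tau)/k\le1/(16\kappa)$. By (3.10), every $A\in\mathcal A$ satisfies (3.1) with

$$h\le\sum_k\max(\mu_k-\tau,0)^2<\infty .$$

Then (3.3) gives statement 2, which contains statement 3.

If the series diverges, use Lemma 3 with $\chi=-1$, taking $\beta_k=\min(\mu_{2k+2},1/4)$ for $0\le k\le n/2$ and $\beta_k=0$ otherwise. The real form of $G$ belongs to $\mathcal A$, and $H\to\infty$ with $n$. The sweep then has an eigenvalue whose modulus tends to one, so statement 3 fails. This proves the corollary.

Near the identity, a round of exact steps does much better than (3.3) indicates.

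**Corollary 2.** *Let $A$ be symmetric and positive definite of order $n$. For every round $[s,t]$ of exact scalar or group steps,*

$$\|e^{(t)}\|_A\le25\,\|I-A\|_\omega\,\|e^{(s)}\|_A\le25(1+\log n)\,\|I-A\|\,\|e^{(s)}\|_A . \tag{5.1}$$

Proof: Put $\eta=\|I-A\|_\omega$. The first inequality is trivial unless $\eta<1/25$. In that case we may take $\lambda=24/25$, $\Lambda=26/25$ and $E_2=0$ in Theorem 2. Every interval is then of class $0$. By (3.8), the last statement of Lemma 2, and (2.5),

$$|r^{(t)}|\le\frac{32}{3}\,\eta\,d([s,t])\le\frac{64}{3}\,\eta\sqrt\kappa\,\|e^{(s)}\|_A .$$

Since $\|e^{(t)}\|_A\le|r^{(t)}|/\sqrt\lambda$ and $\frac{64}3\sqrt{\kappa/\lambda}<25$, the first inequality follows. The second holds because $\sum_{k\le n}1/k\le1+\log n$.

Thus every exact round halves the energy norm of the error once $\|I-A\|\le1/(50(1+\log n))$. The order $1/\log n$ cannot be enlarged. To see this, take $\beta_k=\beta$ for $k\le n/2$ and $\beta_k=0$ otherwise in Lemma 3. Then $\|I-G\|=\beta$, and the spectral radius of the cyclic sweep tends to one whenever $\beta\log n\to\infty$.

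## 6. Remarks

**Remark 1.** Let $A$ be the Gram matrix of a Riesz basis $(a_i)$, and put $x=\sum e_ia_i$. An exact scalar step projects $x$ orthogonally onto the hyperplane $a_i^\perp$. Thus, if $\|I-A\|_\omega<\infty$, every product of these projections in which each occurs infinitely often converges strongly to zero.

In this setting (3.2) bounds the squared displacement by a constant times the sum of the squared steps. Estimates of this kind were studied for finite families by Sakai [15] and by Kirchheim, Kopecká and Müller [7]. The constant in (3.2) depends neither on the number of hyperplanes nor on the ordering.

**Remark 2.** For one prescribed basis, the condition of Theorem 1 is sufficient but not necessary, as diagonal matrices show. Necessity concerns all orthonormal bases together. We also make no claim that the dependence of $M$ on $h$ and $\kappa$ is best possible.

## 7. Examples

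**(1)** Let $A$ have an orthonormal eigenbasis with eigenvalues $1+\beta(\log(k+2))^{-\gamma}$, $k\ge1$, where $\beta,\gamma>0$. By Theorem 1, free steering converges in every orthonormal basis exactly when $\gamma>1$. For $\gamma\le1$ it fails in some basis, however small $\beta$ is. So it is not enough that $A-I$ be compact and that the condition number be close to one.

**(2)** Consider $-\nabla^2u+qu=f$ with zero boundary values on a bounded domain in $\mathbb R^d$, where $q\ge0$ is bounded. In the Dirichlet inner product the operator is $A=I+Q$, where $Q$ has quadratic form $\int qu^2$. The minimax principle and Weyl's law give $\sigma_k(Q)=O(k^{-2/d})$.

Free steering therefore converges in every basis orthonormal for that inner product, in every dimension $d$. Compression does not increase singular values. By Corollary 1, all Galerkin matrices in such bases have a common reduction factor per round. This includes the case $q=1$, $d\ge4$, in which $Q$ is not a Hilbert–Schmidt operator.

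**(3)** Let $W$ be a symmetric conference matrix of order $n$. It has zero diagonal, entries $\pm1$ elsewhere, and $W^2=(n-1)I$. Paley's construction gives one whenever $n-1$ is a prime congruent to $1$ modulo $4$. Put

$$A=I-n^{-1/4}(n-1)^{-1/2}\,W .$$

The matrix of absolute values of $I-A$ has spectral radius $n^{-1/4}\sqrt{n-1}>1$, so the criterion of [12] does not apply. Also $\det A\le\exp(-\sqrt n/2)$, so the bound $(1-\det A)^{1/2}$ of [11] tends to one even for a single sweep. By (5.1), every round of exact steps, of any length and in any order, multiplies $\|e\|_A$ by $O(n^{-1/4}\log n)$.
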